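\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\LARGE\bf A short proof of the four-threshold theorem\\ for sequential detection with signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of sensors testing a binary hypothesis over a finite horizon is studied. The observations are independent given the hypothesis. Each sensor chooses when to stop and then sends one binary decision along the edges of an arbitrary directed graph. The cost is an arbitrary function of the hypothesis, the stopping times and the decisions. Nayyar and Teneketzis proved that, when the other sensors' strategies are fixed, a sensor has an optimal strategy that compares its posterior belief with four thresholds depending on the time and on the messages received. A short, self-contained proof of this theorem is given. Until it stops, a sensor hears exactly what it would hear if it kept silent. The expected cost of every plan for the future is therefore affine in the current belief, and each stopping region is an intersection of half-lines, as in the classical single-sensor theory. The proof consists of one conditional expectation and one backward induction. It needs no belief update and no induction on concavity, and it also yields the dynamic program and the extension to finite message alphabets.
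\end{abstract}

\section{Introduction}
In decentralized detection, several sensors observe a common environment and must reach a decision about it while sharing only a little of what they see. In \emph{static} problems, which go back to \cite{TS}, the number of observations is prescribed. In \emph{sequential} problems it is chosen along the way. This paper concerns sequential problems in which every sensor makes that choice for itself and transmits once, when it stops.

For a single sensor, two thresholds on the posterior belief describe an optimal rule \cite{Wald,WW48,ABG}. Similar results hold for sensors that are coupled through the cost but cannot hear each other \cite{TH,VBP}. Once they can hear each other, silence carries information, an effect known as \emph{signaling}, and two thresholds may fail to be optimal. Nayyar and Teneketzis showed that four suffice, first for one-way communication \cite{NT11} and for two sensors with two-way communication \cite{NT10}, and then for an arbitrary graph \cite{NT14}.

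The proof in \cite{NT14}, the only one we know for general graphs, has three parts. The first constructs a sensor's joint belief on the hypothesis and on all the other sensors' observations, and extracts from it an update equation for the posterior. The second verifies a dynamic program. The third is a further induction that carries concavity of the value function through two Bayes normalizations per time step. The proofs in \cite{NT11,NT10} likewise set up a dynamic program and then establish its concavity.

\subsection{Contributions}
We reprove Theorems~1 and~2 and Corollary~1 of \cite{NT14} in their full generality: a finite horizon, conditionally independent observations, any graph, any cost, and any fixed strategies for the other sensors. We describe the received messages by random variables that do not depend on the receiving sensor's strategy. We then compare stopping with entire plans for the future. This removes the first and third parts of the earlier proof. What remains is a formula for the conditional cost (Lemma~\ref{lem:affine}) and a brief check of optimality. Only elementary probability is assumed.

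The ingredients have precedents. That the risk of a fixed procedure is affine in the prior, and that stopping regions are consequently convex, is the argument of Wald and Wolfowitz \cite{WW48,WW50} and of Arrow, Blackwell and Girshick \cite{ABG}, who also use backward induction. The same representation of a value function underlies the theory of partially observed Markov decision processes \cite{SS}. The view of the other sensors as one deterministic system comes from \cite[App.~A]{NT14}, where a form of the independence behind our Lemma~\ref{lem:affine} is obtained by a Bayes computation. Our contribution is to feed that system the all-blank input at the outset, after which the classical argument applies directly, even when the graph has cycles.

\subsection{Organization}
Section~\ref{sec:PF} states the model and reduces it to a stopping problem for one sensor. Section~\ref{sec:IS} gives the sufficient statistic and the dynamic program, and Section~\ref{sec:TH} gives the thresholds. Section~\ref{sec:DC} contains closing remarks. The two deferred proofs are in the appendices.

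\subsection{Notation}
We write $X_{r:t}$ for $(X_r,\dots,X_t)$, which is empty if $r>t$, and $X^{\mathcal P}$ for $(X^j)_{j\in\mathcal P}$. All decision rules are measurable. Relations between random variables hold almost surely. An expectation conditioned on an event $\{H=h,S_t=s\}$ of probability zero is set to $0$.

\section{Problem Formulation}\label{sec:PF}
The hypothesis is a random variable $H\in\{0,1\}$ with a known distribution. Sensor $j\in\{1,\dots,N\}$ has observations $Y^j_1,\dots,Y^j_T$, where $T<\infty$. In \cite{NT14} all the $Y^j_t$ are independent given $H$, and each has a conditional density or mass function $f^j_t(\cdot|H)$. We single out a sensor $i$ and assume throughout only the following consequence of those conditions.

\begin{assumption}\label{ass}
Let $Z:=(Y^j_{1:T})_{j\ne i}$. For every $t$, $Y^i_{1:t}$ is independent of $(Z,Y^i_{t+1:T})$ given $H$.
\end{assumption}

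\subsection{Communication and Decisions}
Sensor $j$ hears the decisions of an arbitrary fixed set $\mathcal P^j$ of sensors. If it has not stopped before time $t$, it chooses
\begin{equation}\label{eq:rule}
U^j_t=\gamma^j_t\big(Y^j_{1:t},U^{\mathcal P^j}_{1:t-1}\big)\in\{0,1,b\}.
\end{equation}
The blank $b$ means that it continues. The first time $\tau^j$ at which it chooses $0$ or $1$ is its stopping time, and all its later decisions are blanks. A \emph{strategy} is a list $\Gamma^j=(\gamma^j_1,\dots,\gamma^j_T)$ in which $\gamma^j_T$ never takes the value $b$.

\subsection{Cost}
The network pays
\[
J\big(H,(U^j_{\tau^j},\tau^j)_{j=1}^N\big),
\]
where $J$ is any real-valued function, covering both operational and terminal costs. Its domain is finite, so it is bounded.

From now on the strategies $\Gamma^j$, $j\ne i$, are fixed and arbitrary. We drop the superscript $i$ from $Y_t$, $U_t$, $\tau$, $\gamma_t$ and $\Gamma$. Let $C(\Gamma)$ be the random cost when sensor $i$ uses $\Gamma$. We call $\Gamma$ \emph{optimal} if it minimizes $\E[C(\Gamma)]$.

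\subsection{Signaling and Silence}
Sensor $i$ affects the others only through its decisions. By \eqref{eq:rule} and induction on $t$, their decisions up to time $t$ are measurable functions of $(Z,U_{1:t-1})$, and these functions do not involve $\Gamma$. Substituting fixed sequences for the decisions of sensor $i$, we define:
\begin{itemize}
\item $S_t$, the message history $U^{\mathcal P^i}_{1:t-1}$ that results if sensor $i$ sends only blanks before time $t$. It is a function of $Z$ and takes finitely many values.
\item $K^u_t$, for $u\in\{0,1\}$, the cost that results if sensor $i$ stops at time $t$ with decision $u$. It is a function of $(H,Z)$ and includes all later reactions of the network.
\end{itemize}
Put $I_t:=(Y_{1:t},S_t)$, and note that $I_t$ is part of $I_{t+1}$. Under any strategy, sensor $i$ does send only blanks before $\tau$, so its information at each time $t\le\tau$ equals $I_t$. Hence
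\begin{equation}\label{eq:reduction}
\tau=\min\{t:\gamma_t(I_t)\ne b\},\qquad
C(\Gamma)=K_\tau^{\gamma_\tau(I_\tau)}.
\end{equation}
This is a stopping problem whose data $I_t$ and $K^u_t$ are the same for all $\Gamma$. The graph plays no further part.

\section{Information States}\label{sec:IS}
We now show that sensor $i$ can act optimally knowing only its posterior belief and its messages.

\begin{definition}
The \emph{belief} at time $t$ is $\Pi_t:=\Prob(H=0\mid I_t)$, taken as a fixed $[0,1]$-valued function of $I_t$.
\end{definition}

By \eqref{eq:reduction}, $I_t$ determines whether $\tau\ge t$. So on that event $\Pi_t$ is the probability of $H=0$ given the sensor's observations, its received messages and its own past blanks. This is the belief used in \cite{NT14}.

\begin{definition}
A strategy is \emph{silent before $t$} if $\gamma_r\equiv b$ for all $r<t$. It is a \emph{$t$-plan} if, in addition, its rules $\gamma_t,\dots,\gamma_T$ ignore the data available at time $t$, namely the first $t$ observations and the messages of the first $t-1$ time steps. The \emph{risk} of a $t$-plan $d$ at $\pi\in[0,1]$ and message history $s$ is
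\begin{align}
R_t(d;\pi,s):={}&\pi\,\E[C(d)\mid H=0,S_t=s]\notag\\
&+(1-\pi)\,\E[C(d)\mid H=1,S_t=s].\label{eq:risk}
\end{align}
\end{definition}

The decision of a $t$-plan at time $t$ is a constant. If this constant is $u\in\{0,1\}$, the plan costs $K^u_t$, and we denote its risk by $L^u_t(\pi,s)$. Otherwise the plan is silent before $t+1$, and we call it a \emph{waiting} plan.

\begin{definition}
Let $G_t(\pi,s)$ be the infimum of $R_t(d;\pi,s)$ over waiting $t$-plans, with $G_T:=+\infty$ since there are none at time $T$. The \emph{value function} is the infimum over all $t$-plans:
\begin{align}
V_t(\pi,s)&:=\inf_d R_t(d;\pi,s)\notag\\
&\phantom{:}=\min\{L^0_t(\pi,s),\,L^1_t(\pi,s),\,G_t(\pi,s)\}.\label{eq:value}
\end{align}
\end{definition}

These are infima of affine functions of $\pi$, so they are upper semicontinuous and in particular measurable.

Let $\Gamma$ be silent before $t$ and let $x=(y,s)$ be a value of $I_t$. Substituting the constant $x$ for the data available at time $t$ in each of $\gamma_t,\dots,\gamma_T$ gives a $t$-plan, which we denote by $\Gamma[x]$. If $d$ is already a $t$-plan, then $d[x]=d$.

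\begin{lemma}\label{lem:affine}
If $\Gamma$ is silent before $t$, then
\[
\E[C(\Gamma)\mid I_t]=R_t(\Gamma[I_t];\Pi_t,S_t)\ \ge\ V_t(\Pi_t,S_t).
\]
\end{lemma}
\begin{proof}
The argument is in Appendix~\ref{app:A}.
\end{proof}

\begin{theorem}\label{thm:DP}
Let Assumption~\ref{ass} hold and fix the strategies of all sensors other than $i$. Let $\Gamma^*$ decide $0$, $1$ or $b$ at time $t$ according to whether $L^0_t$, $L^1_t$ or $G_t$ is smallest at $(\Pi_t,S_t)$, with ties broken in any fixed order. Then $\Gamma^*$ is optimal. Moreover, the three terms satisfy
\begin{align}
L^u_t(\Pi_t,S_t)&=\E[K^u_t\mid \Pi_t,S_t],\label{eq:dpL}\\
G_t(\Pi_t,S_t)&=\E[V_{t+1}(\Pi_{t+1},S_{t+1})\mid \Pi_t,S_t],\label{eq:dpG}
\end{align}
the latter for $t<T$. Both identities remain true when the conditioning is on $I_t$.
\end{theorem}
\begin{proof}
The argument is in Appendix~\ref{app:B}.
\end{proof}

Thus $(\Pi_t,S_t)$ is an information state. The sensor's own decisions up to time $t$ are functions of $I_t$, so adding them to the conditioning changes nothing. Equations \eqref{eq:value}--\eqref{eq:dpG} are therefore the dynamic program of \cite[Theorem~1]{NT14}.

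\section{Threshold Characterization of Optimal Strategies}\label{sec:TH}
The shape of the stopping regions can now be read from the definition of $V_t$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and fix the strategies of all sensors other than $i$. For every $t\le T$ and every message history $s$ there are closed, possibly empty, subintervals
\[
B^1_t(s)=[\alpha_t(s),\beta_t(s)],\qquad B^0_t(s)=[\delta_t(s),\theta_t(s)]
\]
of $[0,1]$, with at most one common point, such that the strategy
\begin{equation}\label{eq:thresholds}
U_t=\begin{cases}
1&\text{if }\Pi_t\in B^1_t(S_t),\\
0&\text{if }\Pi_t\in B^0_t(S_t),\\
b&\text{otherwise}
\end{cases}
\end{equation}
is optimal for sensor $i$. At a common point the decision is taken to be $1$. At the horizon, $B^1_T(s)\cup B^0_T(s)=[0,1]$.
\end{theorem}

\begin{proof}
Let $B^u_t(s)$ be the set of $\pi$ with $L^u_t(\pi,s)=V_t(\pi,s)$. By \eqref{eq:value},
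\[
B^u_t(s)=\bigcap_{d}\big\{\pi\in[0,1]:L^u_t(\pi,s)\le R_t(d;\pi,s)\big\},
\]
where $d$ ranges over all $t$-plans. Each inequality is affine in $\pi$, so the intersection is a closed interval. The strategy \eqref{eq:thresholds} is $\Gamma^*$ with ties broken in the order $1,0,b$, and is optimal by Theorem~\ref{thm:DP}. Since $G_T=+\infty$, the two intervals cover $[0,1]$ at time $T$. Finally, if they share two points, then $L^0_t(\cdot,s)=L^1_t(\cdot,s)$ and the intervals coincide. In that case we replace $B^0_t(s)$ by the empty set, which leaves the strategy unchanged.
\end{proof}

Since $S_t=U^{\mathcal P^i}_{1:t-1}$ whenever sensor $i$ has a decision to make, this is \cite[Theorem~2]{NT14}. We have spelled out the conventions on empty intervals and ties that are implicit there. The version for larger alphabets, \cite[Corollary~1]{NT14}, follows in the same way.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let each sensor choose its final message from a finite alphabet, that of sensor $i$ being $\{0,\dots,M-1\}$. Then there are closed, possibly empty, intervals $B^0_t(s),\dots,B^{M-1}_t(s)$, covering $[0,1]$ when $t=T$, for which the following strategy is optimal: stop and send the largest $m$ with $\Pi_t\in B^m_t(S_t)$, and continue if there is no such $m$.
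\end{corollary}

\begin{proof}
Let $u$ range over $\{0,\dots,M-1\}$ in the definitions of $K^u_t$, $L^u_t$ and $B^u_t$, so that the minimum in \eqref{eq:value} has $M+1$ terms. The proofs of Lemma~\ref{lem:affine} and Theorem~\ref{thm:DP} use only that the alphabets are finite. The intersection formula above again shows that each $B^u_t(s)$ is a closed interval, and $G_T=+\infty$ again gives the covering.
\end{proof}

\section{Discussion and Conclusions}\label{sec:DC}
Signaling enters a sensor's problem in two places. What the sensor learns from the others is contained in the distribution of $S_t$ given $H$. What the others learn from it is contained in the stopping costs $K^u_t$. Neither affects the affine form of \eqref{eq:risk}, so the stopping regions remain intervals. What can be lost from the classical problem is that these intervals contain the endpoints $0$ and $1$. A sensor that is sure of $H$ may prefer to wait, because waiting is itself a message; an example is given in \cite[Sec.~IV]{NT14}.

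The proof uses no densities, and it allows the observations of the other sensors to be dependent, given $H$, both in time and among themselves. Like the theorems of \cite{NT14}, the results describe one sensor's best response to the rest of the network. They do not address the existence or computation of globally optimal strategies.

\appendices

\section{Proof of Lemma~\ref{lem:affine}}\label{app:A}
Put $W:=(Z,Y_{t+1:T})$. By \eqref{eq:reduction}, $C(\Gamma)=\varphi(H,Y_{1:t},W)$ for a bounded measurable function $\varphi$ that satisfies
\[
\varphi(H,y,W)=C(\Gamma[y,s])\quad\text{on }\{S_t=s\}.
\]
Fix $(h,s)$ with $\Prob(H=h,S_t=s)>0$. Given $H=h$, the variables $Y_{1:t}$ and $W$ are independent by Assumption~\ref{ass}. The event $\{S_t=s\}$ depends on $W$ alone, so they remain independent when we condition on it as well. By Fubini's theorem, for almost every $y$ under this conditional law,
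\begin{multline*}
\E[C(\Gamma)\mid H=h,\,I_t=(y,s)]\\
=\E[C(\Gamma[y,s])\mid H=h,\,S_t=s],
\end{multline*}
and the right side is measurable in $y$. Averaging over $H$ given $I_t$, with weights $\Pi_t$ and $1-\Pi_t$, gives the equality in the lemma. The inequality follows from \eqref{eq:value}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:DP}}\label{app:B}
Let $X_t$ be the cost of the strategy that is silent before $t$ and uses the rules $\gamma^*_t,\dots,\gamma^*_T$ of $\Gamma^*$ from then on. We prove by backward induction on $t$ that
\begin{equation}\label{eq:claim}
\E[X_t\mid I_t]=V_t(\Pi_t,S_t).
\end{equation}

\textbf{Step 1:} Let $t<T$ and suppose that \eqref{eq:claim} holds at time $t+1$. We show that
\begin{equation}\label{eq:wait}
\E[X_{t+1}\mid I_t]=G_t(\Pi_t,S_t).
\end{equation}
Substituting a value of $I_t$ into the strategy that defines $X_{t+1}$ gives a waiting $t$-plan. So Lemma~\ref{lem:affine} yields ``$\ge$''.

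Conversely, any waiting $t$-plan $d$ is silent before $t+1$. The induction hypothesis and Lemma~\ref{lem:affine} at time $t+1$ give
\[
\E[X_{t+1}\mid I_{t+1}]\le\E[C(d)\mid I_{t+1}].
\]
Conditioning on $I_t$ and using Lemma~\ref{lem:affine} at time $t$, we get
\[
\E[X_{t+1}\mid I_t]\le R_t(d;\Pi_t,S_t)
\]
outside a null set that may depend on $d$. Now $R_t(d;\pi,s)$ depends on $d$ only through the finite-dimensional vector of expectations in \eqref{eq:risk}, and it does so continuously. The set of these vectors, for waiting plans $d$, has a countable dense subset. Hence $G_t$ is, at every $(\pi,s)$, the infimum over one countable family of waiting plans. Taking the infimum over that family gives ``$\le$'' in \eqref{eq:wait}.

\textbf{Step 2:} We have $X_t=K^u_t$ on the event $\{\gamma^*_t(I_t)=u\}$ for $u\ne b$, and $X_t=X_{t+1}$ on $\{\gamma^*_t(I_t)=b\}$. These events are determined by $I_t$. Lemma~\ref{lem:affine}, applied to a plan that stops at once, gives
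\begin{equation}\label{eq:stop}
\E[K^u_t\mid I_t]=L^u_t(\Pi_t,S_t).
\end{equation}
By \eqref{eq:wait} and \eqref{eq:stop}, $\E[X_t\mid I_t]$ equals the term of \eqref{eq:value} that $\gamma^*_t$ selects, which is the smallest one. This proves \eqref{eq:claim} at time $t$. At $t=T$ the decision $b$ does not occur, so Step~1 is not needed, and this starts the induction.

\textbf{Step 3:} Every strategy $\Gamma$ is silent before time $1$. Hence \eqref{eq:claim} and Lemma~\ref{lem:affine} give
\[
\E[C(\Gamma^*)]=\E[V_1(\Pi_1,S_1)]\le\E[C(\Gamma)],
\]
so $\Gamma^*$ is optimal. With conditioning on $I_t$, identity \eqref{eq:dpL} is \eqref{eq:stop}, and \eqref{eq:dpG} follows from \eqref{eq:wait} and from \eqref{eq:claim} at time $t+1$. Their left sides are functions of $(\Pi_t,S_t)$, so the tower property gives the stated forms. \hfill$\square$

\end{document}
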